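\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Sequential characterizations of Henig proper efficiency\\ require reflexivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimality conditions that need no constraint qualification are stated with sequences in reflexive Banach spaces and with nets elsewhere. We prove that no reformulation removes this restriction. Call a condition sequential if it asserts the existence of countably many points, multipliers and scalars in a Borel relation with the data. A separable Fr\'echet space admits a sequential characterization of Henig proper efficiency in multiobjective fractional programs, or of optimality in convex programs, if and only if it is a reflexive Banach space. More generally, we identify the closed convex sets over which such a characterization exists. In every separable nonreflexive Banach space, it already fails for a linear objective, one fixed smooth convex constraint and two linear constraints with varying right-hand sides. We also determine what replaces sequences. Transfinitely iterated limits of multipliers always characterize optimality, and every sufficient sequential condition is subsumed by one countable level of them. If a single net is used, the cardinality it needs is exactly the dominating number $\mathfrak d$.
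\end{abstract}

\section{Introduction}

Multiobjective fractional programs are usually studied through an associated convex program, whose multiplier rule requires a constraint qualification. Following the calculus of Hiriart-Urruty--Phelps \cite{HP} and Thibault \cite{Th}, the qualification can be dropped if the multiplier equation is only required in the limit (see \cite{BCW,JLD}). In general the limit is taken along a net, and in reflexive Banach spaces a sequence suffices. For this reason Moustaid--Laghdir--Dali--Rikouane \cite{MLDR} assume reflexivity in their sequential conditions for Henig proper efficiency. This leaves out $L^1$, $C[0,1]$, and the space $\R^\N$ of infinite horizon programming. One would like to know whether some other sequential condition covers these spaces, perhaps with weak-star limits, multiple sequences or a different kind of multiplier.

The purpose of this paper is to show that none does, and to find the exact substitute. Let $C$ be a closed convex subset of a separable Fr\'echet space $X$. First, we prove that programs over $C$ admit a necessary and sufficient sequential condition, of any form, if and only if some point of $C$ has a weakly compact neighbourhood in $C$ (Theorem \ref{main}). For $C=X$ this means that $X$ is a reflexive Banach space. In all other cases, the parameters at which a one-parameter family of feasible points is optimal can form an arbitrary coanalytic set, whereas a sequential condition always defines an analytic set. Secondly, we show that iterated limits of multipliers give a characterization in every such space, and that they subsume all sufficient sequential conditions (Theorem \ref{transfinite}). Thirdly, we compute the size of the nets that are needed if only one limit is allowed (Theorem \ref{nets}).

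Two lines of earlier work are close to ours. Iterated weak-star sequential closures go back to Mazurkiewicz and Banach \cite[Annexe]{Ba}. Ostrovskii \cite{O1,O2} and Silber \cite{Si} constructed, in the dual of every nonreflexive Banach space, convex sets that need many iterations. The sums of functionals along the paths of a tree in Section 3 resemble those of \cite{O2}. These results concern one particular limiting process, while ours concerns all possible conditions. The use of coanalytic sets to rule out a characterization is familiar from Kechris--Louveau \cite{KL}, who treat weak-star closures of subspaces of $\ell^1$; see also Humphreys--Simpson \cite{HS}. Kaufman \cite{Ka} and Kurka \cite{Ku} derived non-Borel sets from nonreflexivity in other problems. Among our positive statements, the sequential rule under weak compactness is essentially known. The existence of some countable number of iterations also follows from the known closure formulas by Banach's argument. We include proofs of both.

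Section 2 collects the notation and the classical results that we use. Section 3 bounds the number of limits needed to reach an affine minorant, and constructs convex systems that encode a given coanalytic set. Section 4 contains the three main theorems and ends with an example.

\section{Preliminaries and basic definitions}

Throughout, $\N=\{0,1,\dots\}$ and $X$ is a real separable Fr\'echet space. We fix seminorms $p_0\le p_1\le\cdots$ defining its topology, and a dense set $Q=\{q_0,q_1,\dots\}$. A \emph{disc} is a closed, convex, symmetric neighbourhood of $0$.

\begin{definition}
A nonempty closed convex set $C\subset X$ has \emph{property} (K) if $C\cap(x_0+U)$ is weakly compact for some $x_0\in C$ and some disc $U$.
\end{definition}

In that case every set $C\cap(x+NU)$, with $x\in X$ and $N\geq1$, is weakly compact, because a homothety with centre $x_0$ maps it into $C\cap(x_0+U)$. In a Banach space, (K) says that $C$ meets every closed ball in a weakly compact set. The space $X$ itself has (K) if and only if it is isomorphic to a reflexive Banach space.

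Let $\Aff(X)$ be the space of continuous affine functions on $X$, with the topology of pointwise convergence. This is $X^*\times\R$ with the weak-star topology. For $\A\subset\Aff(X)$ we put $\A^{(0)}=\A$,
\[
\A^{(\alpha+1)}=\{a\in\Aff(X): a \text{ is the limit of a sequence in }\A^{(\alpha)}\},
\]
and $\A^{(\alpha)}=\bigcup_{\alpha'<\alpha}\A^{(\alpha')}$ for limit ordinals $\alpha$. These sets increase with $\alpha$.

We need three consequences of the separation theorem (see Z\u{a}linescu \cite{Za} and Fan--Glicksberg--Hoffman \cite{FGH}).

\begin{theorem}\label{convex}
\begin{enumerate}
\item[(i)] Let $G:X\to\R\cup\{+\infty\}$ be convex, and let $B$ be an open convex set meeting $\operatorname{dom}G$. If $G\ge\kappa$ on $B$, where $\kappa\in\R$, then some $a\in\Aff(X)$ satisfies $a\le G$ on $X$ and $a\ge\kappa$ on $B$.
\item[(ii)] If a nonempty family $(b_i)$ in $\Aff(X)$ has a finite supremum $G$, then every $a\in\Aff(X)$ with $a\le G$ lies in the closure of $\conv\{b_i\}-\R_+$.
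\item[(iii)] If the maximum of finitely many real convex functions is nonnegative on a convex set, then so is some convex combination of them.
\end{enumerate}
\end{theorem}

A \emph{standard Borel space} is a measurable space isomorphic to a Borel subset of a Polish space. Countable products of such spaces are standard Borel. So are $X^*$ and $\Aff(X)$, being countable unions of metrizable compact sets. By the Banach--Steinhaus theorem, $a_n\to a$ in $\Aff(X)$ if and only if $(a_n)$ is equicontinuous and converges to $a$ on $Q$. Hence convergence of sequences is a Borel relation.

A subset of a standard Borel space $\Omega$ is \emph{analytic} if it is the projection of a Borel subset of $\Omega\times Z$, with $Z$ standard Borel. Complements of analytic sets are \emph{coanalytic}. Analytic sets are stable under countable unions, countable intersections, and Borel images and preimages.

A \emph{tree} on a countable set is a set of finite sequences that is closed under initial segments. It is \emph{well-founded} if it has no infinite branch. Its nodes then have countable ranks $\rk(s)=\sup\{\rk(s')+1\}$, where $s'$ runs over the one-term extensions of $s$ in the tree. The rank of the tree is that of the empty sequence. For $\beta\in\N^\N$ we write $\beta|n=(\beta(0),\dots,\beta(n-1))$. Sequences of integers of the same length are ordered coordinatewise.

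The next statements are in Kechris \cite[14.2, 14.11, 25.7, 28.5, 31.2]{Ke}.

\begin{theorem}\label{dst}
\begin{enumerate}
\item[(i)] Some coanalytic subset of $[0,1]$ is not analytic.
\item[(ii)] Every analytic set $E\subset[0,1]$ has the form $E=\bigcup_{\beta\in\N^\N}\bigcap_{n\ge1}H_{\beta|n}$, where the sets $H_s$ are closed and decrease when $s$ is extended.
\item[(iii)] Countably many analytic sets with empty intersection are contained in Borel sets with empty intersection.
\item[(iv)] The ranks of an analytic set of well-founded trees are bounded by a countable ordinal.
\end{enumerate}
\end{theorem}

In (ii) we may also assume that
\begin{equation}\label{mono}
s\le s'\ \Longrightarrow\ H_s\subset H_{s'}.
\end{equation}
Indeed, by K\"onig's lemma, replacing $H_{s'}$ by the finite union $\bigcup_{s\le s'}H_s$ does not change $E$.

Finally, the \emph{dominating number} $\mathfrak d$ is the least cardinality of a cofinal subset of $\N^\N$. One has $\aleph_1\le\mathfrak d\le2^{\aleph_0}$, and the equality $\mathfrak d=\aleph_1$ is independent of ZFC (see Blass \cite{Bl}).

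\section{Sequential calculus of affine minorants and convex systems encoding a coanalytic set}

In the first half of this section we fix $\bar x\in X$, continuous convex functions $G_0,G_1,\dots$ on $X$, and a set $\A\subset\Aff(X)$. We assume:
\begin{enumerate}
\item[(H1)] $\sup_iG_i\ge0$ on $X$;
\item[(H2)] $\A$ is convex, $\A-\R_+\subset\A$, and $a(\bar x)\le0$ for all $a\in\A$;
\item[(H3)] $\A$ contains every continuous affine minorant of every $G_i$.
\end{enumerate}
Every $\A^{(\alpha)}$ inherits (H2). If $K=-K$ and $a(\bar x)\le0$, the identity $a(\bar x+x)=2a(\bar x)-a(\bar x-x)$ gives
\begin{equation}\label{sym}
a\ge-\epsilon\text{ on }\bar x+K\ \Longrightarrow\ |a|\le\epsilon\text{ on }\bar x+K.
\end{equation}

\begin{lemma}\label{compact}
If $K\subset X$ is nonempty, convex and weakly compact, and $\epsilon>0$, then some $a\in\A$ satisfies $a\ge-\epsilon$ on $K$.
\end{lemma}

\begin{proof}
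By (H1) and (H3), the weakly open sets $\{a>-\epsilon\}$, $a\in\A$, cover $K$. Take a finite subcover and apply Theorem \ref{convex}(iii).
\end{proof}

Without compactness, the number of limits needed is controlled by trees. Given $n\in\N$ and an integer $N\ge1$, put
\[
B_j(c)=\{x\in X:p_{n+j}(x-c)<N2^{-j}\}\qquad(c\in Q,\ j\in\N).
\]
Call such a ball \emph{settled} if some $G_i$ is at least $-1/N$ on all of it. Let $T_{n,N}$ be the tree consisting of the empty sequence and the sequences $(c_0,\dots,c_j)$ in $Q$ such that $c_{k+1}\in B_k(c_k)$ for $k<j$, and $B_k(c_k)$ is not settled for any $k\le j$.

\begin{theorem}\label{rank}
All the trees $T_{n,N}$ are well-founded. If $\alpha$ bounds their ranks, then $0\in\A^{(\alpha+1)}$.
\end{theorem}

\begin{proof}
An infinite branch $(c_j)$ would be a Cauchy sequence. Its limit $x$ would satisfy
\[
B_j(c_j)\subset\{y:p_{n+j}(y-x)<3N2^{-j}\}.
\]
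By (H1), some $G_i$ exceeds $-1/N$ near $x$. So $B_j(c_j)$ would be settled for large $j$, a contradiction.

Fix $a_0\in\A$, and choose $n$ so that $a_0$ is Lipschitz for $p_n$, with constant $L_0$. Fix $N$. By Theorem \ref{convex}(i), on each settled ball some member of $\A$ is at least $-1/N$. We prove the following claim by induction on the rank.

\smallskip
\emph{If $s=(c_0,\dots,c_j)\in T_{n,N}$, then some $a\in\A^{(\rk(s)+1)}$ is at least $-1/N$ on $B:=B_j(c_j)$.}
\smallskip

Let $c\in Q\cap B$. Either $B_{j+1}(c)$ is settled, or $(c_0,\dots,c_j,c)$ is a node of smaller rank. In both cases there is $a_c\in\A^{(\rk(s))}$ with $a_c\ge-1/N$ on $B_{j+1}(c)$. Write $p=p_{n+j+1}$ and $r=N2^{-j-1}$. Then $a_c$ is Lipschitz for $p$, and its best constant $L_c$ satisfies
\[
a_c(c)\ge-1/N+rL_c.
\]

We now make these constants uniform in $c$. Since $B$ is bounded for $p_n$, there is $M>0$ with $a_0\ge-1/N-rM$ on $B$. If $L_c\le M$, put $b_c=a_c$. Otherwise put
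\[
b_c=\frac M{L_c}\,a_c+\Big(1-\frac M{L_c}\Big)a_0 .
\]
In both cases $b_c\in\A^{(\rk(s))}$, $b_c(c)\ge-1/N$, and $b_c$ is $(M+L_0)$-Lipschitz for $p$.

Since $b_c(\bar x)\le0$, the convex function $G=\sup_cb_c$ is finite and continuous. It is at least $-1/N$ on $Q\cap B$, hence on $B$. Theorem \ref{convex}(i) gives $a\le G$ with $a\ge-1/N$ on $B$. By Theorem \ref{convex}(ii), $a$ lies in the closure of $\conv\{b_c\}-\R_+$, which is a subset of $\A^{(\rk(s))}$. This closure is equicontinuous, so its topology is that of convergence on $Q$, which is metrizable. Thus $a\in\A^{(\rk(s)+1)}$, and the claim is proved.

Choose $c_0\in Q$ with $p_n(c_0-\bar x)<1$. For each $N$, either $B_0(c_0)$ is settled or the claim applies to $(c_0)$. Hence some $a_N\in\A^{(\alpha)}$ is at least $-1/N$ on $\{x:p_n(x-\bar x)\le N-1\}$. By \eqref{sym}, $a_N\to0$ pointwise.
\end{proof}

We turn to sets without property (K). The two cases in the next proof adapt constructions of James \cite{Ja} and Eidelheit \cite{Ei}, respectively.

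\begin{lemma}\label{array}
Let $C\subset X$ be a nonempty closed convex set without property \textup{(K)}. After a translation of $C$, there are vectors $d_1,d_2,d_3$, functionals $\xi,\eta,\zeta\in X^*$ biorthogonal to them, and functionals $u_{n,k}\in X^*$ $(n,k\in\N)$ such that:
\begin{enumerate}
\item[(i)] $C$ contains the box $\Pi=\{\sum_i\tau_id_i:|\tau_i|\le2\}$, and every $u_{n,k}$ vanishes on $\Pi$;
\item[(ii)] $\lim_ku_{n,k}(x)=0$ for all $n\in\N$ and $x\in X$;
\item[(iii)] for all $\tau\in[0,1]^3$ and $\beta\in\N^\N$ there is $x\in C$ with $(\xi,\eta,\zeta)(x)=\tau$ and
\begin{equation}\label{large}
u_{n,k}(x)\ge0\ \text{ for all }n,k,\qquad u_{n,k}(x)\ge1\ \text{ whenever }k\le\beta(n).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Finite-dimensional closed convex sets have (K), so $C$ contains a three-dimensional simplex. Translate its barycentre to $0$ and choose independent vectors $d_i$ with $\Pi\subset C$. Choose biorthogonal functionals $\xi,\eta,\zeta$, and put
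\[
Px=\xi(x)d_1+\eta(x)d_2+\zeta(x)d_3,\qquad C_0=C\cap\ker P.
\]
For a disc $U$, the set $V=\{x:Px\in\Pi,\ x-Px\in2U\}$ is a disc. If $x\in C\cap V$, then $-Px\in C$, so $(x-Px)/2\in C_0\cap U$. Thus $C\cap V\subset2(C_0\cap U)+\Pi$. Since (K) fails, $C_0\cap U$ is not weakly compact for any disc $U$.

It suffices to find functionals $u'_{n,k}$ that satisfy (ii) and, for each $\beta$, satisfy \eqref{large} at some $x'\in C_0$. We can then take $u_{n,k}=2u'_{n,k}\circ(I-P)$ and $x=\sum_i\tau_id_i+x'/2$. This point belongs to $C$, being the midpoint of $x'$ and a point of $\Pi$.

\emph{Case 1: some bounded closed convex set $B\subset C_0$ is not weakly compact.} The space $X$ embeds as a closed subspace of the product of the Banach spaces associated with the $p_n$. Hence for one of them, say $E$ with canonical map $\pi$, the bounded set $\pi(B)$ is not relatively weakly compact. Its weak-star closure in $E^{**}$ contains a point $z\notin E$. Put $\theta=\frac12\dist(z,E)$.

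Suppose that $x_0,\dots,x_{k-1}\in B$ have been chosen. The norm of $z$ on the annihilator of $\pi x_0,\dots,\pi x_{k-1}$ is the distance from $z$ to their span, which is at least $2\theta$. So this annihilator contains $v_k$ with $\|v_k\|\le1$ and $z(v_k)>\theta$. Next choose $x_k\in B$ with $v_j(\pi x_k)>\theta$ for all $j\le k$. The functionals $e_k=\theta^{-1}v_k\circ\pi$ are equicontinuous, and
\[
e_k(x_j)>1\quad(k\le j),\qquad e_k(x_j)=0\quad(k>j).
\]
Passing to a subsequence of the pairs $(e_k,x_k)$, we may assume that $e_k$ converges pointwise to some $e\in X^*$. This $e$ vanishes at every $x_j$. After subtracting it, we may assume that $e_k\to0$. Now take
\[
u'_{n,k}=2^{n+1}e_k,\qquad x'=\sum_n2^{-n-1}x_{\beta(n)}\in B.
\]

\emph{Case 2: every bounded closed convex subset of $C_0$ is weakly compact.} Then $C_0\cap U$ is unbounded, hence weakly unbounded, for every disc $U$. Start from $U_0=\{p_0\le1\}$. Inductively, choose $z_n\in X^*$ unbounded above on $C_0\cap U_n$, and put
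\[
U_{n+1}=U_n\cap\{p_{n+1}\le1\}\cap\{|z_n|\le1\}.
\]
Any sequence with $x_n\in C_0\cap U_n$ is bounded. Hence $x'=\sum_n2^{-n-1}x_n$ belongs to $C_0$, and
\[
z_n(x')\ge\sum_{j\le n}2^{-j-1}z_n(x_j)-1 .
\]
Given $\beta$, choose $x_0,x_1,\dots$ successively so that the right-hand side is at least $\beta(n)+1$. The functionals $u'_{n,k}=z_n/(k+1)$ have the required properties.
\end{proof}

A countable system $b_k\le0$, with $b_k\in\Aff(X)$, is a cone constraint $h(x)\in-\R_+^\N$ with $h=(b_k)_k$. If $X$ is a Banach space, it is also equivalent to the single scalar inequality
\begin{equation}\label{smooth}
h(x):=\sum_k2^{-k}\chi\Big(\frac{b_k(x)}{1+\|b_k\|}\Big)\le0,\qquad\|b\|:=\sup_{\|x\|\le1}|b(x)|.
\end{equation}
Here $\chi$ is a $C^\infty$ convex function on $\R$ that vanishes on $(-\infty,0]$, is positive elsewhere, and has bounded derivatives of every order $\geq1$. The function $h$ is then convex, Lipschitz and of class $C^\infty$.

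\begin{theorem}\label{coding}
In the setting of Lemma \ref{array}, let $A\subset[0,1]$ be coanalytic, and put $\bar x_t=td_1+t^2d_2$. There is a set $S_A\subset C$, defined in $C$ by countably many continuous affine inequalities, on which $0\le\xi\le1$, $\xi^2\le\eta$ and $0\le\zeta\le1$, with the following property. For every $t\in[0,1]$ we have $\bar x_t\in S_A$ and
\begin{equation}\label{value}
\max\{\zeta(x):x\in S_A,\ \xi(x)\ge t,\ \eta(x)\le t^2\}=
\begin{cases}0&\text{if }t\in A,\\ 1&\text{if }t\notin A.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Represent $[0,1]\setminus A$ by closed sets $H_s$ as in Theorem \ref{dst}(ii), satisfying \eqref{mono}. For rational $\sigma$ put $\ell_\sigma=\eta-2\sigma\xi+\sigma^2\in\Aff(X)$. Define $S_A$ in $C$ by the inequalities $0\le\xi\le1$, $0\le\zeta\le1$, $\ell_\sigma\ge0$ for all rational $\sigma$, and
\begin{equation}\label{system}
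\zeta-\frac{\ell_\sigma}{r^2}\le\sum_{n<|s|}u_{n,s(n)}.
\end{equation}
In \eqref{system}, $s$ runs over the nonempty finite sequences in $\N$, with length $|s|$, and $(\sigma,r)$ runs over the rational pairs with $r>0$ and $(\sigma-r,\sigma+r)\cap H_s=\emptyset$.

The inequalities $\ell_\sigma\ge0$ say that $\eta\ge\xi^2$. By Lemma \ref{array}(i), $\bar x_t\in S_A$. Every $x$ admissible in \eqref{value} satisfies $t^2\le\xi(x)^2\le\eta(x)\le t^2$. Therefore
\begin{equation}\label{pinned}
\xi(x)=t,\qquad\eta(x)=t^2,\qquad\ell_\sigma(x)=(t-\sigma)^2 .
\end{equation}

Suppose that $t\notin A$, and choose $\beta$ with $t\in H_{\beta|n}$ for all $n\geq1$. Let $x$ be given by Lemma \ref{array}(iii) for $\beta$ and $\tau=(t,t^2,1)$. We check \eqref{system} at $x$. If $s(n)\le\beta(n)$ for some $n<|s|$, the right-hand side is at least $1$ and the left-hand side is at most $1$. Otherwise $s$ dominates the initial segment of $\beta$ of the same length, so $t\in H_s$ by \eqref{mono}. Then $|t-\sigma|\ge r$, so the left-hand side is at most $0$, while the right-hand side is nonnegative. Thus $x\in S_A$, and the maximum is $1$.

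Suppose that $t\in A$, and that an admissible $x$ has $\zeta(x)>0$. By Lemma \ref{array}(ii), there is $\beta$ with $u_{n,\beta(n)}(x)\le2^{-n-2}\zeta(x)$ for all $n$. Since $t\in A$, some nonempty initial segment $s$ of $\beta$ has $t\notin H_s$. Choose a rational $r>0$ with $(t-2r,t+2r)\cap H_s=\emptyset$. For rational $\sigma$ with $|\sigma-t|<r$, relations \eqref{system} and \eqref{pinned} give
\[
\zeta(x)-\frac{(t-\sigma)^2}{r^2}\le\frac{\zeta(x)}2 .
\]
Letting $\sigma\to t$ gives a contradiction. So the maximum is $0$, and it is attained at $\bar x_t$.
\end{proof}

\section{Existence of sequential proper efficiency optimality conditions}

Let $C\subset X$ be nonempty, closed and convex, and let $m\ge1$. A \emph{problem over $C$} is a multiobjective fractional program
\[
\mathrm{(P)}\qquad\inf_{\substack{x\in C\\ h(x)\in-Y_+}}\varphi(x),\qquad
\varphi=\Big(\frac{f_1}{g_1},\dots,\frac{f_m}{g_m}\Big).
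\]
Here $f_i,-g_i:X\to\R$ are continuous and convex, $Y_+$ is a closed convex cone in a separable Fr\'echet space $Y$, and $h:X\to Y$ is continuous and $Y_+$-convex. We denote the positive polar cone by $Y_+^*$. On the feasible set $S$ we assume that $f_i\ge0$ and $\gamma\le g_i\le\Gamma$, for some constants $0<\gamma\le\Gamma$.

A point $\bar x\in S$ is \emph{efficient} if no $x\in S$ has $\varphi(\bar x)-\varphi(x)\in\R^m_+\setminus\{0\}$. It is \emph{Henig properly efficient} if the same holds with $\R^m_+$ replaced by some convex cone $\hat K$ whose interior contains $\R^m_+\setminus\{0\}$. For $m=1$ both notions mean that $\bar x$ is a minimizer. Given $\bar x\in S$, put
\[
\nu_i=\varphi_i(\bar x),\qquad\psi_i=f_i-\nu_ig_i,\qquad F_\lambda=\sum_{i=1}^m\lambda_i\psi_i .
\]
The functions $\psi_i$ are convex and vanish at $\bar x$. A \emph{weight set} is a nonempty compact convex set $\Lambda\subset(0,\infty)^m$. Every weight set lies in one of the boxes $\Lambda_q=[1/q,q]^m$, $q=1,2,\dots$

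\begin{lemma}\label{scalar}
For $\bar x\in S$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\bar x$ is Henig properly efficient;
\item[(ii)] $F_\lambda\ge0$ on $S$ for some $\lambda\in(0,\infty)^m$;
\item[(iii)] $\max_{\lambda\in\Lambda}F_\lambda\ge0$ on $S$ for some weight set $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in S$ write $v=\varphi(\bar x)-\varphi(x)$, so that $\psi_i(x)=-g_i(x)v_i$.

(i)$\Rightarrow$(ii). The compact set $\{w\in\R^m_+:\max_iw_i=1\}$ lies in the interior of $\hat K$. So there is $\delta>0$ such that $\hat K$ contains every $w$ with $\max_iw_i>0$ and $\min_iw_i\ge-\delta\max_iw_i$. If $\min_i\psi_i(x)<0$, then $\max_iv_i>0$, and hence $\min_iv_i<-\delta\max_iv_i$. With $\delta'=\gamma\delta/\Gamma$, this yields
\[
\max_i\psi_i(x)+\delta'\min_i\psi_i(x)\ge0 .
\]
The same inequality is trivial if $\min_i\psi_i(x)\ge0$. Thus the convex functions $\psi_i+\frac{\delta'}m\sum_j\psi_j$ have a nonnegative maximum on $S$, and Theorem \ref{convex}(iii) gives (ii).

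(ii)$\Rightarrow$(iii). Take $\Lambda=\{\lambda\}$.

(iii)$\Rightarrow$(i). The vectors $(\lambda_ig_i(x))_i$, for $\lambda\in\Lambda$ and $x\in S$, lie in one box $\Lambda_q$. Put
\[
\hat K=\{0\}\cup\{w:\langle\mu,w\rangle>0\text{ for all }\mu\in\Lambda_q\}.
\]
This is a convex cone whose interior contains $\R_+^m\setminus\{0\}$. If $v\in\hat K\setminus\{0\}$, then $F_\lambda(x)<0$ for all $\lambda\in\Lambda$, contrary to (iii).
\end{proof}

\begin{remark}
The reduction to the functions $\psi_i$ is stated in \cite[Lemma 2]{MLDR} without bounds on the denominators, but some assumption is needed. On $S=\R^2_+$, let $\varphi(x)=(1/(1+x_1),\,x_1/(1+x_2))$ and $\bar x=0$. Then $\psi_1+\psi_2=0$. However $\varphi(0)-\varphi(1,n)\to(1/2,0)$, so $\bar x$ is not Henig properly efficient.
\end{remark}

For a weight set $\Lambda$, consider the affine minorants of the Lagrangians:
\[
\A(\Lambda)=\{a\in\Aff(X):a\le F_\lambda+y^*\circ h\text{ on }C\text{ for some }\lambda\in\Lambda,\ y^*\in Y_+^*\}.
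\]

\begin{definition}
A feasible point $\bar x$ has a \emph{certificate of order $\alpha$} if $0\in\A(\Lambda)^{(\alpha)}$ for some weight set $\Lambda$.
\end{definition}

Order $0$ is the exact multiplier rule. Order $1$ is the usual sequential rule. Indeed, writing $a_n=\langle x_n^*,\cdot-\bar x\rangle-\epsilon_n$, one sees that it amounts to
\[
x_n^*\in\partial_{\epsilon_n}(F_{\lambda^n}+\delta_C+y_n^*\circ h)(\bar x),\qquad
\epsilon_n\to0,\qquad\langle y_n^*,h(\bar x)\rangle\to0,\qquad x_n^*\xrightarrow{w^*}0,
\]
with $\lambda^n\in\Lambda$ and $y_n^*\in Y_+^*$. Here $\delta_C$ is the indicator function of $C$, and $\partial_\epsilon$ is the $\epsilon$-subdifferential.

The inequality $a\le\max_{\lambda\in\Lambda}F_\lambda$ on $S$ holds for $a\in\A(\Lambda)$ and passes to pointwise limits. By Lemma \ref{scalar}, \emph{a certificate of any order implies Henig proper efficiency, and so does a net in $\A(\Lambda)$ converging to $0$.}

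To apply Section 3, use separation and the Lindel\"of property to write
\[
C=\bigcap_k\{b_k\le0\},\qquad-Y_+=\bigcap_k\{w_k^*\le0\},
\]
with $b_k\in\Aff(X)$ and $w_k^*\in Y_+^*$. Let $(G_i)$ enumerate the functions
\begin{equation}\label{G}
F_\lambda+jb_k,\qquad F_\lambda+j\,w_k^*\circ h\qquad(j,k\in\N),
\end{equation}
where $\lambda$ runs over a countable dense subset of $\Lambda$. Their supremum is $\max_{\lambda\in\Lambda}F_\lambda$ on $S$ and $+\infty$ elsewhere. Hence $\A(\Lambda)$ satisfies (H2) and (H3), and (H1) is the inequality in Lemma \ref{scalar}(iii).

We now define the general class of conditions that we study.

\begin{definition}\label{seq}
A \emph{Borel family} over $C$ consists of problems $(\mathrm P_t)$, $t\in[0,1]$, with common $m$, $Y$ and $Y_+$, together with feasible points $\bar x_t$. We require $\bar x_t$, and the values of the data at each fixed $x\in X$, to be Borel functions of $t$.

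A \emph{sequential condition} for the family is a Borel set $R\subset[0,1]\times Z$, where $Z$ is a standard Borel space. It \emph{holds at $t$} if $(t,z)\in R$ for some $z\in Z$. It is \emph{sufficient} if $\bar x_t$ is Henig properly efficient for $(\mathrm P_t)$ whenever it holds at $t$, and \emph{necessary} if the converse is true.
\end{definition}

The space $Z$ can be any countable product of copies of $X$, $Y$, $X^*$, $Y^*$ and $\R$. So $z$ can list countably many sequences of points, multipliers and tolerances. The data are jointly Borel in $(t,x)$, being continuous in $x$. Membership in the epigraph of a conjugate, in an $\epsilon$-subdifferential or in a set of $\epsilon$-normals is a Borel relation, because the defining inequalities can be tested on a countable dense set. Norm and weak-star convergence of sequences are Borel as well. Thus, for the present data, the conditions of \cite[Theorems 6--8]{MLDR} are sequential in this sense, and so are their variants with weak-star or iterated limits.

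The definition even lets $R$ depend on the family in an arbitrary way. It excludes clauses that quantify over all $x\in X$ in a way that is not Borel. The definition of optimality is such a clause in general. So is the requirement that the lower limit of a sequence of Lagrangians be nonnegative at every point.

\begin{lemma}\label{analytic}
For every Borel family and every countable ordinal $\alpha$, the set of $t$ for which $\bar x_t$ has a certificate of order $\alpha$ is analytic. In other words, it is described by a sequential condition.
\end{lemma}

\begin{proof}
Fix $q$, and let $M_\alpha=\{(t,a):a\in\A_t(\Lambda_q)^{(\alpha)}\}$. The inequality defining $\A_t(\Lambda_q)$ can be tested on a countable dense subset of $C$, so it is Borel in $(t,a,\lambda,y^*)$. Hence $M_0$ is analytic. The set $M_{\alpha+1}$ is a projection of
\[
\{(t,a,(a_n)_n):(t,a_n)\in M_\alpha\text{ for all }n,\ a_n\to a\},
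\]
and at countable limit ordinals we take countable unions. By induction, $M_\alpha$ is analytic. Take its section at $a=0$, and then the union over $q$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
For a nonempty closed convex subset $C$ of a separable Fr\'echet space $X$, the following are equivalent:
\begin{enumerate}
\item[(a)] $C$ has property \textup{(K)};
\item[(b)] in every problem over $C$, every Henig properly efficient point has a certificate of order $1$;
\item[(c)] every Borel family over $C$ has a necessary and sufficient sequential condition;
\item[(d)] the efficient set of every problem over $C$ is Borel.
\end{enumerate}
For $C=X$, they hold if and only if $X$ is isomorphic to a reflexive Banach space.

If \textup{(a)} fails, then \textup{(d)} fails for three affine objectives, and \textup{(c)} fails for every $m\ge1$ with fixed affine objectives. In the latter family, only $\bar x_t$ and the right-hand sides of two affine constraints depend on $t$. The remaining constraints are countably many affine inequalities or, if $X$ is a Banach space, one Lipschitz $C^\infty$ convex inequality.
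\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Take $\lambda$ from Lemma \ref{scalar}(ii), put $\Lambda=\{\lambda\}$, and let $U$ be the disc in (K). For $N\geq1$, Lemma \ref{compact} gives $a\in\A(\Lambda)$ with $a\ge-1/N$ on $C\cap(\bar x+NU)$. Apply Theorem \ref{convex}(i) to $a+\delta_C$ and the interior of $\bar x+NU$. We obtain $a_N\in\Aff(X)$ with $a_N\le a$ on $C$ and $a_N\ge-1/N$ on $\bar x+NU$. Then $a_N\in\A(\Lambda)$. By \eqref{sym}, $|a_N|\le1/N$ on $\bar x+NU$, so $a_N\to0$.

(b)$\Rightarrow$(c). Certificates are always sufficient, so this follows from Lemma \ref{analytic} with $\alpha=1$.

(a)$\Rightarrow$(d). The set $S$ is a union of countably many weakly compact sets $K_N$. Each $\varphi_i$ is continuous on $S$ and has convex sublevel sets there, so it is weakly lower semicontinuous. Hence $V_N=\varphi(K_N)+\R^m_+$ is closed. A point $x\in S$ is not efficient if and only if $\varphi(x)-e/k\in V_N$ for some $N$, some integer $k\ge1$ and some unit coordinate vector $e$. This defines an $F_\sigma$ set.

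Now suppose that (a) fails. Let $A\subset[0,1]$ be coanalytic and not analytic, and let $S_A$ and $\bar x_t$ be given by Theorem \ref{coding}. In a Banach space, describe $S_A$ in $C$ by the single inequality \eqref{smooth}. With all denominators equal to $1$, consider
\begin{equation}\label{family}
(\mathrm P_t)\qquad\inf\big\{(1-\zeta(x),\dots,1-\zeta(x)):x\in S_A,\ \xi(x)\ge t,\ \eta(x)\le t^2\big\}.
\end{equation}
These problems and the points $\bar x_t$ form a Borel family. If $t\in A$, then by \eqref{value} the objective is constant on the feasible set, so $\bar x_t$ is Henig properly efficient. If $t\notin A$, then $\bar x_t$ has value $(1,\dots,1)$ and some feasible point has value $0$. So a necessary and sufficient sequential condition would hold exactly on $A$, and $A$ would be analytic. Thus (c) fails.

Finally, minimize $(1-\xi,\eta,1-\zeta)$ over $S_A$. By \eqref{value} and \eqref{pinned}, $\bar x_t$ is efficient for this single problem if and only if $t\in A$. Since $t\mapsto\bar x_t$ is continuous and $A$ is not Borel, (d) fails.
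\end{proof}

\begin{remark}
The family \eqref{family} also rules out sequential sum rules and exact duals when (K) fails. Let $D_t=\{\xi\ge t,\ \eta\le t^2\}$. Then $0\in\partial(-\zeta+\delta_{S_A}+\delta_{D_t})(\bar x_t)$ holds exactly for $t\in A$, so no sequential condition describes this subdifferential for all $t$. Next, the optimal value $v(t)$ of the scalar problem \eqref{family} is $1$ on $A$ and $0$ elsewhere. It cannot equal $\sup\{\Phi(t,z):(t,z)\in R\}$ with $\Phi$ and $R$ Borel, since $\{v>1/2\}$ would then be analytic. Hence no dual problem of this kind has zero gap throughout the family.
\end{remark}

The next theorem identifies what is left when (K) fails.

\begin{theorem}\label{transfinite}
Let $C$ be any nonempty closed convex subset of $X$.
\begin{enumerate}
\item[(i)] A feasible point of \textup{(P)} is Henig properly efficient if and only if it has a certificate of some countable order.
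\item[(ii)] For every sufficient sequential condition for a Borel family, there is one countable ordinal $\alpha$ such that $\bar x_t$ has a certificate of order $\alpha$ whenever the condition holds at $t$.
\item[(iii)] If $C$ does not have \textup{(K)}, then no countable order serves all the Henig properly efficient points $\bar x_t$ of the family \eqref{family}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Sufficiency was noted above. Necessity follows from Lemma \ref{scalar} and Theorem \ref{rank}, since there are only countably many trees $T_{n,N}$.

(ii) Let $E$ be the analytic set on which the condition holds, and let $S_t$ be the feasible set of $(\mathrm P_t)$. Put
\[
O_q=\{t:\max_{\lambda\in\Lambda_q}F_{\lambda,t}\ge0\text{ on }S_t\}.
\]
The complement of $O_q$ is the projection of a Borel subset of $[0,1]\times X$, so $E\setminus O_q$ is analytic. By Lemma \ref{scalar}, the sets $E\setminus O_q$ have empty intersection. Theorem \ref{dst}(iii) gives Borel sets $W_q\supset E\setminus O_q$ with empty intersection. The analytic sets $E_q=E\setminus W_q$ cover $E$, and $E_q\subset O_q$.

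Fix $q$, $n$ and $N$. Form the functions $G_{i,t}$ of \eqref{G} for $\Lambda_q$, using the same weights and the same $b_k$ and $w_k^*$ for all $t$. A ball $B$ is settled if and only if there is $i$ with $G_{i,t}\ge-1/N$ on $Q\cap B$. This is a Borel condition on $t$, so $t\mapsto T_{n,N}(t)$ is a Borel map. For $t\in E_q$ the tree is well-founded by Theorem \ref{rank}. By Theorem \ref{dst}(iv), its rank is bounded on $E_q$ by a countable ordinal. Let $\alpha'$ be the supremum of these bounds over $q$, $n$ and $N$. By Theorem \ref{rank}, $\alpha=\alpha'+1$ has the required property.

(iii) Otherwise $A$ would be analytic, by Lemma \ref{analytic}.
\end{proof}

We finally return to conditions with a single limit. No measurability is assumed in the following statement.

\begin{theorem}\label{nets}
\begin{enumerate}
\item[(i)] A feasible point of \textup{(P)} is Henig properly efficient if and only if, for some $\lambda\in(0,\infty)^m$, there is a net in $\A(\{\lambda\})$ that is indexed by $\N^\N$ and converges to $0$. In particular, an index set of cardinality $\mathfrak d$ always suffices.
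\item[(ii)] If $C$ does not have \textup{(K)}, some problem over $C$ has a Henig properly efficient point with the following property. For every weight set $\Lambda$, every net in $\A(\Lambda)$ converging to $0$ has an index set of cardinality at least $\mathfrak d$. If $X$ is a Banach space, the problem can have affine objectives and one $C^\infty$ convex constraint.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Sufficiency was noted above. Conversely, take $\lambda$ from Lemma \ref{scalar}(ii). For $\beta\in\N^\N$, the set
\[
\{0\}\cup\bigcap_n\bigcup_{i\le\beta(n)}\{x:p_n(x-q_i)\le2^{-n}\}
\]
is totally bounded. Its closed absolutely convex hull $K_\beta$ is therefore compact. The sets $K_\beta$ increase with $\beta$ and cover $X$. Lemma \ref{compact} and \eqref{sym} give $a_\beta\in\A(\{\lambda\})$ with $|a_\beta|\le1/(\beta(0)+1)$ on $\bar x+K_\beta$. This net converges to $0$, and so does its restriction to a cofinal set of cardinality $\mathfrak d$.

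(ii) Use the functionals of Lemma \ref{array}. Minimize $(1-\zeta,\dots,1-\zeta)$ over $C$ subject to
\[
b_{i,j}:=\zeta-u_{0,i}-u_{i+1,j}\le0\qquad(i,j\in\N).
\]
We write this system either as a constraint in $\R^\N$ or in the form \eqref{smooth}. Letting $j\to\infty$ and then $i\to\infty$ shows that $\zeta\le0$ on the feasible set. So $\bar x=0$ is Henig properly efficient. Here $F_\lambda=-(\sum_i\lambda_i)\zeta$.

Fix $\Lambda$, and put $c=\min_{\lambda\in\Lambda}\sum_i\lambda_i>0$. For each $y^*\in Y_+^*$ there is $J\in\N$ such that
\begin{equation}\label{tail}
\left.\begin{array}{l}b_{i,j}(x)\le1\text{ for all }i,j\\ b_{i,j}(x)\le0\text{ for all }i\text{ and all }j\le J\end{array}\right\}
\ \Longrightarrow\ \langle y^*,h(x)\rangle\le c/4 .
\end{equation}
In the first format this holds because $y^*$ has finite support. In the second it holds because the tails of $\sum_k2^{-k}$ tend to $0$.

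For each $\beta\in\N^\N$, fix $x_\beta\in C$ that satisfies \eqref{large} and $\zeta(x_\beta)=1/2$. Write $x^n=x_{(n,0,0,\dots)}$. Suppose that a net $(a_d)_{d\in D}$ in $\A(\Lambda)$, with multipliers $y_d^*$, converges to $0$, and that $|D|<\mathfrak d$.

For $d\in D$ and $n\in\N$, choose $e(d,n)\ge d$ with $a_{e(d,n)}(x^n)>-c/4$. Let $J_d(n)$ be an integer for which \eqref{tail} holds with $y^*=y^*_{e(d,n)}$. The family $(J_d)_{d\in D}$ is not cofinal in $\N^\N$. So there is $\beta$ such that each $d$ has some $n$ with $\beta(n)>J_d(n)$. We may take $\beta$ nondecreasing.

Choose $d$ such that $a_e(x_\beta)>-c/4$ for all $e\ge d$. Then choose $n$ with $\beta(n)>J_d(n)$. Put $e=e(d,n)$ and $x=\frac12(x^n+x_\beta)\in C$, so that $a_e(x)>-c/4$.

On the other hand, $\zeta(x)=1/2$ and every $u_{l,k}(x)$ is nonnegative. If $i\le n$, then $u_{0,i}(x)\ge1/2$. If $i>n$ and $j\le J_d(n)$, then $j\le\beta(i+1)$, so $u_{i+1,j}(x)\ge1/2$. Hence \eqref{tail} applies at $x$, and
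\[
a_e(x)\le-c/2+c/4=-c/4 .
\]
This is a contradiction.
\end{proof}

Thus the cardinality required of the nets jumps from at most $\aleph_0$ to exactly $\mathfrak d$ when (K) fails. For instance, whether nets of cardinality $\aleph_1$ suffice in $L^1[0,1]$ is independent of ZFC. We close with a fractional program in which the need for a second limit can be checked by hand.

\begin{example}
Let $X=\R\times c_0$, with the maximum norm and points $(\zeta,x)$, where $x=(x_i)_{i\ge1}$. Let $C=[-1,1]\times c_0$, and consider
\[
\mathrm{(Q)}\qquad\inf\Big\{\Big(\frac{2-\zeta}{2+\zeta},\frac{3-\zeta}{3+\zeta}\Big):(\zeta,x)\in C,\ \ \zeta-x_i-ix_j\le0\ \ (i,j\ge1)\Big\}.
\]
The constraints take values in the space of all real double sequences. The origin is feasible, with $\nu_1=\nu_2=1$ and $F_\lambda=-2(\lambda_1+\lambda_2)\zeta$.

Take $\lambda=(1/4,1/4)$. Adding the constraint with index $(i,j)$ to $F_\lambda$ shows that $a_{i,j}=-x_i-ix_j$ belongs to $\A(\{\lambda\})$. Since $\lim_i\lim_ja_{i,j}=0$, the origin has a certificate of order $2$. So it is Henig properly efficient.

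Suppose that a sequence $(a_n)$ in some $\A(\Lambda)$ converges to $0$, and put $c=\min_{\lambda\in\Lambda}2(\lambda_1+\lambda_2)$. By the Banach--Steinhaus theorem, the $a_n$ have a common Lipschitz constant $M$. Fix an integer $k>M/c$. Let $z$ be the point with $\zeta=1$, with $x_i=1$ for $i\le k$, and with $x_i=0$ otherwise. For $J>k$, let $z^J$ be obtained from $z$ by setting $x_i=1/k$ for $k<i\le J$.

The point $z^J$ satisfies all the constraints with $j\le J$. Each multiplier has finite support, so for each $n$ we have $a_n(z^J)\le-c$ when $J$ is large. Since $\|z-z^J\|=1/k$, it follows that
\[
a_n(z)\le-c+M/k<0\qquad\text{for all }n .
\]
This contradicts $a_n\to0$. Hence the least order of a certificate for the origin in (Q) is $2$.
\end{example}

\end{document}
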